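# Stability and Adaptivity: Horizon-free Regret in Games of Finite Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncoupled learning in $n$-player general-sum games whose action sets may be infinite but have Littlestone dimension at most $d$. Over $T$ rounds, the best published individual regret for these games is $\widetilde O(\sqrt n\,d^{3/4}T^{1/4})$. Regret independent of $T$ has recently been achieved in finite games. We show that finiteness is unnecessary: there are uncoupled dynamics in which every player has regret $O(nd\sqrt{\log(2nd)})$ at all times. This follows from a guarantee for a single learner. Against every loss sequence, its total squared movement in total variation is $O(d\log 2d)$, and its regret is $O(\sqrt{d(1+V_T)}\log^5(2+V_T))$, where $V_T$ is the variation of the losses. The proof uses an ensemble over dyadic time scales, in which fast layers are coarse and slow layers are accurate. The learner is proper and plays finitely supported strategies. It is obtained by minimax duality, and we make no claim of computational efficiency.

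## 1. Introduction

When several learners repeatedly play a game, their regrets control how fast the average play approaches equilibrium. In round $t$, a player chooses a distribution $\mu_t$ over her actions $\mathcal F$. She then observes the expected loss $\ell_t(f)$ of each action against the others' strategies. Her regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mu_t(\ell_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f),$$

where $\mu(g)$ denotes the integral of $g$ under $\mu$.

An adversary can force regret of order $\sqrt T$, but other learners are more predictable than an adversary. In finite games, self-play regret can even be bounded independently of $T$ (Liu et al., 2026; Abbadi et al., 2026). With $n$ players and $N$ actions each, Soleymani and Piliouras (2026) obtain $O(\sqrt n\log N)$.

Such bounds say nothing when the actions form an infinite hypothesis class. For binary losses, online learnability is governed by the Littlestone dimension $d$. Daskalakis and Golowich (2022) initiated the study of fast rates in this setting and proved the bound $\widetilde O(\sqrt n\,d^{3/4}T^{1/4})$. The usual reduction to finitely many experts produces $T^{O(d)}$ of them (Ben-David et al., 2009), so it introduces a dependence on the horizon by itself. This leaves the question of *whether finite Littlestone dimension suffices for regret that stays bounded forever.*

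**Our results.** We prove that it does. Let $V_T$ be the cumulative squared variation of the losses, defined in Section 3, and let $S_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_1^2$ be the learner's movement. For every $B\ge1$ there is a learner such that, for all loss sequences and all $T$,

$$S_T=O\big(d\log(2dB)\big),\qquad \mathrm{Reg}_T=O\Big(\sqrt{d(B+V_T)}\,\log^5(2+V_T/B)\Big).$$

In a game, one player's variation is controlled by the others' movement. Every player therefore has regret $O(nd\sqrt{\log(2nd)})$. We also show that an argument of this form cannot give regret $o(d)$.

**Technical contributions.** Daskalakis and Golowich point out that learners obtained by minimax duality come with no stability guarantee. We put movement into the minimax objective. The task becomes to stabilize the posterior distribution of the comparator, and two ingredients accomplish this.

- We spread the posterior's movement over dyadic time scales. Layer $k$ has accuracy $2^{-\Theta(k^2)}$ and acts once in about $2^k$ rounds. Its contribution to the movement is of order $k^22^{-k}$, which is summable.
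- We connect the layers by a resampling step with a rejection rule. Any fixed error per round would accumulate without bound. The error of our step is of second order in the changes of the posterior and the losses, even when the posterior jumps to previously negligible actions.

**Organization.** Section 2 reviews related work, and Section 3 gives the setup and two tools. Section 4 treats a known prior, and Section 5 removes the prior. Section 6 contains the result for games and a lower bound. The main proofs are in Section 7, and Section 8 concludes. The appendix proves the auxiliary lemmas.

## 2. Related Work

### 2.1 Finite Games

Variation-dependent regret (Chiang et al., 2012; Rakhlin and Sridharan, 2013) gives $O(T^{1/4})$ regret in general-sum games (Syrgkanis et al., 2015). Daskalakis et al. (2021) reduced this to a polylogarithmic bound. Soleymani et al. (2025) slow down a learner whose regret is very negative, and our restart rule is a discrete form of their idea. Besides the works cited above, Ha and Luo (2026) also obtain constant regret in finite games.

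### 2.2 Littlestone Classes

Hanneke et al. (2021) gave proper learners and a minimax theorem for Littlestone games. Daskalakis and Golowich (2022), the closest work to ours, made proper learning stable and applied it to self-play. Alon et al. (2021) removed the logarithm from the adversarial rate by chaining fractional covers, and Block et al. (2021) extended the method. Our Lemma 1 is a localized version of their bound, proved by the same strategy.

### 2.3 Other Techniques

The passage between adversarial and Bayesian regret is standard (Abernethy et al., 2009; Bubeck et al., 2015). The dyadic parent structure appears in private counting (Dwork et al., 2010) and in Dekel et al. (2014). We split the movement of a mixture into the movement of its weights and the weighted movement of its components, as in the meta and mixed stability terms of Zhao et al. (2024). Lemma 2 is an entropy-increment argument of the kind used in correlation rounding (Raghavendra and Tan, 2012).

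## 3. Problem Setup and Analytical Framework

This section defines the online problem, states two tools, and gives the assumption on the game. Throughout, $C$ is an absolute constant that may change between lines.

### 3.1 Problem Setup

A *class* consists of actions $f\in\mathcal F$, *witnesses* $x\in\mathcal X$, and bits $f(x)\in\{0,1\}$. Write $\chi_x(f)=f(x)$. The Littlestone dimension is the largest depth of a complete binary tree of witnesses whose every branch is realized by an action. We suppose that it is at most $d$, with $d\ge1$, and use two classical consequences.

- The Standard Optimal Algorithm (SOA) is a deterministic online classifier that changes its hypothesis only after a mistake. It makes at most $d$ mistakes on any sequence labeled by an action (Littlestone, 1988).
- The VC dimension is at most $d$. Hence $r$ witnesses partition $\mathcal F$ into at most $(r+1)^d$ *cells*. Also, every convex combination of the $\chi_x$ is uniformly within $\varepsilon$ of an average of at most $Cd/\varepsilon^2$ of them (Sauer, 1972; Talagrand, 1994).

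A *loss* is a finite convex combination of the functions $\chi_x$. The learner knows the class. In each round she plays $\mu_t\in\Delta(\mathcal F)$, the set of finitely supported distributions, and then observes a loss $\ell_t$. Define

$$\|g\|_*=\inf\Big\{\sum_x|c_x|:\ g=\sum_xc_x\chi_x\Big\},\qquad v_t=\|\ell_t-\ell_{t-1}\|_*,\qquad V_T=\sum_{t=1}^Tv_t^2,$$

where the sums over $x$ are finite and $\ell_0=0$. Thus $v_1\le1$ and $v_t\le2$.

For a signed measure $z$, let $\|z\|_{\mathcal X}=\sup_x|z(\chi_x)|$, so that $|z(g)|\le\|z\|_{\mathcal X}\|g\|_*$. An *$r$-test* is a function $\tau(f)=h(f(x_1),\dots,f(x_r))$ with $h:\{0,1\}^r\to[-1,1]$. Let $\|z\|_{(r)}$ be the supremum of $z(\tau)$ over $r$-tests. Then $\|z\|_{\mathcal X}\le\|z\|_{(r)}\le\|z\|_1$.

Finally, $\mathcal M$ is the set of finitely additive probabilities on all subsets of $\mathcal F$. It is convex and weak\* compact, and $\|\cdot\|_1$ on it is the norm dual to the supremum norm. We use $\mathcal M$ only in intermediate steps.

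### 3.2 Posterior Martingales and Partitions

The first lemma bounds how much a posterior can move, as seen by tests.

**Lemma 1.** *On a finite probability space, let $(\mathcal A_i)$ be a filtration, $f^*$ a random action, and $z_i$ its conditional law given $\mathcal A_i$. Let $\varepsilon\in(0,1]$, and let $\tau_i$ be $\mathcal A_i$-measurable $r$-tests with $z_{i-1}(\tau_i^2)\le\varepsilon$ and $z_i(\tau_i^2)\le\varepsilon$. Then*

$$\mathbb E\sum_i\big((z_i-z_{i-1})(\tau_i)\big)^2\le C\varepsilon d\log(2r/\varepsilon).\tag{1}$$

*In particular, taking $\varepsilon=1$,*

$$\mathbb E\sum_i\|z_i-z_{i-1}\|_{(r)}^2\le Cd\log(2r).\tag{2}$$

The second lemma says that a few witnesses predict all the others.

**Lemma 2.** *Let $z\in\mathcal M$, let $\ell$ be a loss or zero, and let $\varepsilon\in(0,1]$. There are at most $(Cd/\varepsilon)^2$ witnesses whose cells $E$ satisfy the following.*

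*(a) For every $x$, $\sum_E2z(E)q_E(1-q_E)\le\varepsilon$, where $q_E=z(\chi_x\mid E)$ and null cells are omitted.*

*(b) $|\ell(f)-\ell(f')|\le\varepsilon$ whenever $f$ and $f'$ share a cell.*

### 3.3 Assumption

Player $i\in[n]$ has actions $\mathcal F_i$ and a loss function $L_i:\prod_j\mathcal F_j\to[0,1]$. In each round she observes only $\mathbb E\,L_i(\cdot,f_{-i})$, where $f_{-i}$ is drawn from the product of the others' current strategies.

**Assumption 1.** Each player $i$ knows a class $(\mathcal F_i,\mathcal X_i)$ of Littlestone dimension at most $d$ for which every function $L_i(\cdot,f_{-i})$ is a loss.

The binary games of Daskalakis and Golowich are the case $\mathcal X_i=\prod_{j\ne i}\mathcal F_j$. Finite games with $N$ actions and unknown real payoffs are the case $\mathcal X_i=\{0,1\}^N$, with $d\le\log_2N$.

## 4. Stable Learning under a Known Prior

In this section a finite loss sequence and a comparator $f^*$ are drawn from a known, finitely supported prior. Every sequence in the support has variation at most $B\ge1$. We extend each sequence by zeros in both directions, so its total variation is at most $2B$. Let $\mathcal A_t$ be generated by the losses up to time $t$, and let $z_t$ be the law of $f^*$ given $\mathcal A_t$.

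### 4.1 A Gentle Start

Playing $z_{t-1}$ in round $t$ gives expected regret

$$\mathbb E\sum_t(z_{t-1}-z_t)(\ell_t-\ell_{t-1})\le C\sqrt{dB}$$

by (2). However, its movement is not controlled by $d$. A posterior over $N$ singleton functions can be halved $\log_2N$ times, although this class has dimension one. Most of that movement hardly affects any loss, so we will postpone it.

To do so, we replace each action $f$ by a proxy $R(f,\cdot)\in\Delta(\mathcal F)$ and play the mixture $z_tR$. An $\mathcal A_t$-measurable kernel $R$ is *$\delta$-faithful at time $t$* if:

- **(F1)** for every $x$, $\Pr[f(x)\ne f'(x)]\le\delta$ when $f\sim z_t$ and $f'\sim R(f,\cdot)$;
- **(F2)** $|\ell_t(f)-\ell_t(f')|\le\delta$ whenever $R(f,f')>0$.

The identity kernel $I$ is $0$-faithful.

### 4.2 One Step: Resampling with Rejection

Fix $s<t$, $\delta\in(0,1]$ and $\theta\in(0,1/16]$, and let $R_s$ be $\theta\delta$-faithful at time $s$. We construct $R_t$.

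**Proposal.** Apply Lemma 2 to $(z_s,\ell_s,\theta\delta)$, obtaining a set $X$ of witnesses. Let $K(f,\cdot)$ be $z_s$ conditioned on the cell of $f$. On a null cell, use a fixed point mass in that cell. Put $P=KR_s$.

The kernel $P$ is $\mathcal A_s$-measurable, and $P(f,\cdot)$ depends only on the cell of $f$. Since $z_sK=z_s$, we have $z_sP=z_sR_s$, and $P$ is $2\theta\delta$-faithful at time $s$.

Let $r=\lceil(C_0d/(\theta\delta))^2\rceil$, where the absolute constant $C_0$ ensures $r\ge|X|+1/(\theta\delta)$. Set

$$\rho=\|z_t-z_s\|_{(r)},\qquad u=\|\ell_t-\ell_s\|_*.$$

The step is *quiet* if $\max\{\rho,u\}\le\delta/4$, and *loud* otherwise. In a quiet step, set $R_t=P$.

**Rejection.** In a loud step, let $\Pi$ be the law of $(f,f')$ with $f\sim z_t$ and $f'\sim P(f,\cdot)$. Starting from $Y=\emptyset$, add a witness $x$ to $Y$ as long as some $x$ satisfies

$$\Pi\big(f|_Y=f'|_Y,\ f(x)\ne f'(x)\big)>4\theta\delta.$$

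The kernel $R_t$ proposes $f'\sim P(f,\cdot)$. It rejects the proposal, and returns $f$ itself, if $f|_Y\ne f'|_Y$ or $|\ell_t(f)-\ell_t(f')|>\delta$.

Write $e_t=z_tR_t-z_t$ for the approximation error and $\xi=e_t-e_s$ for its increment.

**Lemma 3.** *The kernel $R_t$ is $\delta$-faithful at time $t$, and the following hold.*

*(a) $\|z_tR_t-z_sR_s\|_1\le5\rho+16\theta u$.*

*(b) $\mathbb E\,\xi(\ell_s)\le24\theta\,\mathbb E[\rho^2+u^2]$.*

*(c) In a loud step, $\|\xi\|_{\mathcal X}\le20\theta\max\{\rho,u\}$. In a quiet step, $\|\xi\|_{\mathcal X}=|(z_t-z_s)(\tau)|$ for some $r$-test $\tau$ with $z_s(\tau^2)\le\delta$ and $z_t(\tau^2)\le\delta$.*

**Remark 1 (design of the rejection rule).** Resampling is unbiased, but it cannot follow a jump to actions that were negligible at time $s$. Rejection lets that mass through, at the price of a bias. Condition (F2) holds pointwise, so the bias is a tiny multiple of the rejected mass. This is what makes (b) quadratic.

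### 4.3 All Time Scales

Fix an integer $w\ge1$, which sets the fastest time scale. For $k\ge0$, define

$$w_k=2^kw,\qquad\theta_k=16^{-k}(256\,dwB)^{-3},\qquad\delta_0=\theta_0^2,\qquad\delta_{k+1}=\theta_k\delta_k.$$

Let $N$ bound the lengths of the sequences in the prior, and choose $L$ with $w_L\ge N$. For each offset $o\in\{0,\dots,w_L-1\}$, proceed as follows.

1. Call $t$ a *grid time* if $w$ divides $t+o$. For $t\le0$, set $R_t=I$.
2. A grid time $t\in[1,N]$ has *level* $k$ if $t+o$ is an odd multiple of $w_k$. Construct $R_t$ from its *parent* $s=t-w_k$ as in Section 4.2, with parameters $(\delta_k,\theta_k)$.
3. Put $m_t=z_tR_t$, and let $\lfloor a\rfloor$ denote the last grid time not exceeding $a$.

A parent is either nonpositive or of higher level. Its kernel is therefore $\delta_{k+1}$-faithful, as step 2 requires. In round $a$ the learner plays

$$\mu_a=\frac1{w_L}\sum_om_{\lfloor a-1\rfloor},$$

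which depends only on earlier losses.

**Theorem 1.** *This strategy satisfies*

$$\mathbb E\sum_{a=1}^N\big(\mu_a(\ell_a)-\ell_a(f^*)\big)\le Cw^{3/2}\sqrt{dB},\qquad\mathbb E\,S_N\le\frac{Cd\log(2dwB)}{w}.$$

Neither bound depends on $N$ or on the number of actions.

## 5. From a Known Prior to Arbitrary Losses

Regret and movement are both convex in the learner's strategy, so Theorem 1 has an adversarial counterpart. For a sufficiently large absolute constant $C_1\ge1$, let

$$G(B,w)=C_1w^{3/2}\sqrt{dB},\qquad\sigma(B,w)=C_1d\log(2dwB)/w.$$

**Theorem 2.** *For every $B\ge1$, integer $w\ge1$ and $\mu_0\in\mathcal M$, there is a learner with values in $\mathcal M$ such that, whenever $V_T\le B$,*

$$\frac{\mathrm{Reg}_T}{G(B,w)}+\frac1{\sigma(B,w)}\sum_{t=1}^T\|\mu_t-\mu_{t-1}\|_1^2\le2.\tag{3}$$

Inequality (3) controls movement only while the regret is not very negative. We therefore use phases $j=1,2,\dots$, with

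$$B_j=4^jB,\qquad G_j=G(B_j,j^3),\qquad\sigma_j=\sigma(B_j,j^3).$$

Phase $j$ runs a fresh learner from Theorem 2 with parameters $(B_j,j^3)$. Its $\mu_0$ is the last strategy played, and is arbitrary in phase 1. The phase ends after the first round in which its own variation exceeds $B_j-4$ or its own regret is at most $-2G_{j+1}$. In the second case, the negative regret pays for the slower learner that follows.

It remains to return to finite supports.

**Lemma 4.** *Any sequence $\mu_1,\mu_2,\ldots\in\mathcal M$ can be converted online into $y_1,y_2,\ldots\in\Delta(\mathcal F)$ such that, for all $T$,*

$$\sum_{t\le T}\|y_t-\mu_t\|_{\mathcal X}\le2,\qquad\sum_{t=2}^T\|y_t-y_{t-1}\|_1^2\le2\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_1^2+36.$$

Applying this conversion to the phased learner gives the main online guarantee.

**Theorem 3.** *For every class of Littlestone dimension at most $d$ and every $B\ge1$, there is a deterministic learner with values in $\Delta(\mathcal F)$ such that, for every loss sequence and every $T$,*

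$$S_T\le Cd\log(2dB),\qquad\mathrm{Reg}_T\le C\sqrt{d(B+V_T)}\,\log^5(2+V_T/B).$$

## 6. Implication, Significance, and Lower Bound

### 6.1 Implication for Games

**Theorem 4.** *Under Assumption 1, suppose that all $n\ge2$ players use the learner of Theorem 3 with $B=n^2d\log(2nd)$. Then every player satisfies*

$$\sup_{T\ge1}\mathrm{Reg}_T\le Cnd\sqrt{\log(2nd)}.$$

The average of the first $T$ product distributions is thus an $O(nd\sqrt{\log(2nd)}/T)$-approximate coarse correlated equilibrium.

**Remark 2 (unknown $n$ and robustness).** With $B=1$, the players need not know $n$, and the same proof gives $\widetilde O(\min\{nd,\sqrt{dT}\})$. The hidden factor is at most polylogarithmic in $nd$. The bound of Daskalakis and Golowich is, up to logarithms, the geometric mean of these two terms. If some opponents follow other rules with total movement $M$, the remaining players still have regret $\widetilde O(nd+\sqrt{ndM})$.

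### 6.2 Significance

Suppose that $L_i(f)=\mathbf 1\{\langle\phi_i(f_i),\psi_i(f_{-i})\rangle=0\}$ for arbitrary maps $\phi_i,\psi_i$ into $\mathbb R^m$. This covers payoffs determined by a polynomial equation of bounded degree. The Littlestone dimension is at most $m$: predict $1$ exactly on the span of earlier positive examples, and each mistake enlarges that span. These games may be infinite and discontinuous, and Theorem 4 gives them constant regret.

### 6.3 A Lower Bound

**Theorem 5.** *For every $d$ there is a class of Littlestone dimension $d$ with the following property. If a learner guarantees $S_T\le M$ on all sequences, where $M>0$, then some sequence has $V_T\le1+64M$ and $\mathrm{Reg}_T\ge d/2$.*

So bounding movement and then inserting it into a variation bound cannot yield $o(d)$. This limits that form of argument. It is not a lower bound for all uncoupled dynamics.

## 7. Proofs

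### 7.1 Proof of Lemma 3

**Quiet steps.** Let $\tau_x=P\chi_x-\chi_x$. Both $\tau_x$ and $|\tau_x|$ are $r$-tests, and $|\tau_x(f)|$ is the probability that a proposal from $f$ disagrees with $f$ at $x$. Hence

$$z_s(|\tau_x|)\le2\theta\delta,\qquad z_t(|\tau_x|)\le2\theta\delta+\rho\le\delta,$$

which gives (F1). If $P(f,f')>0$, then $|\ell_t(f)-\ell_t(f')|\le2\theta\delta+u\le\delta$, which gives (F2).

Moreover, $\xi(\chi_x)=(z_t-z_s)(\tau_x)$. Since $\xi$ has finite support, some $x$ attains $\|\xi\|_{\mathcal X}$. This proves the quiet case of (c).

**Loud steps.** Let $p=\Pi(f|_Y\ne f'|_Y)$. Each added witness raises $p$ by more than $4\theta\delta$. So the selection terminates, with $4\theta\delta|Y|\le p\le1$.

When $f\sim z_s$, the same disagreement event has probability at most $2\theta\delta|Y|\le p/2$. Its probability given $f$ is an $r$-test. Therefore $p-p/2\le\rho$, that is, $p\le2\rho$.

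Now put $g=\ell_t-\ell_s$. A rejected pair that agrees on $Y$ has $|g(f)-g(f')|>\delta-2\theta\delta\ge\delta/2$. The stopping rule gives

$$\mathbb E_\Pi\big[\mathbf 1\{f|_Y=f'|_Y\}\,|g(f)-g(f')|\big]\le4\theta\delta u.$$

By Markov's inequality, the total rejected mass $\pi$ satisfies

$$\pi\le2\rho+8\theta u.\tag{4}$$

By construction, $R_t$ satisfies (F2), and it satisfies (F1) with the smaller bound $4\theta\delta$. Thus $\|\xi\|_{\mathcal X}\le4\theta\delta+\theta\delta\le20\theta\max\{\rho,u\}$, which completes (c).

**Movement and bias.** Put $\pi=0$ in quiet steps. We have

$$z_tR_t-z_sR_s=(z_t-z_s)P+z_t(R_t-P).$$

The first term has $\ell_1$ norm at most $\rho$, because $Ph$ is an $r$-test whenever $|h|\le1$. The second has norm at most $2\pi$. With (4), this proves (a).

Similarly, $\xi=(z_t-z_s)(P-I)+z_t(R_t-P)$. Evaluated at $\ell_s$, the first term has mean zero given $\mathcal A_s$. The second is at most $2\theta\delta\pi$, by (F2) for $P$ at time $s$. In a loud step,

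$$\pi\le3\max\{\rho,u\}\le12\max\{\rho,u\}^2/\delta.$$

This proves (b). ∎

### 7.2 Proof of Theorem 1

Let $r_k$ be the value of $r$ at level $k$. The parameters satisfy $\delta_k\le\theta_k^2$ and $\log(2r_k/\delta_k)\le C(k+1)^2\log(2dwB)$. Put

$$Q_k=Cd(k+1)^2\log(2dwB),$$

with $C$ large enough for the applications of Lemma 1 below.

Fix an offset. Since $m_t=z_t+e_t$, the regret splits into the regret of the delayed posterior and the cost of the errors.

**Regret of the delayed posterior.** For a grid time $t$ and a round $a\in(t,t+w]$, the martingale property gives

$$\mathbb E[z_t(\ell_a)-\ell_a(f^*)]=\mathbb E\,(z_t-z_{t+w})(\ell_a-\ell_t)\le\mathbb E\Big[\|z_{t+w}-z_t\|_{(1)}\sum_{b\in(t,t+w]}v_b\Big].$$

The squares of the inner sums add up to at most $2wB$ over the grid times. Each block has $w$ rounds, so (2) and Cauchy–Schwarz bound the total by $Cw^{3/2}\sqrt{dB}$.

**Cost of the errors.** The error at a grid time is the sum of the increments $\xi_t$ along its chain of parents. An increment $\xi_t$ of level $k$ occurs exactly in the rounds $a\in(t,t+w_k]$. In these rounds,

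$$\xi_t(\ell_a)\le\xi_t(\ell_{t-w_k})+U_t\|\xi_t\|_{\mathcal X},\qquad U_t=\sum_{b\in(t-w_k,\,t+w_k]}v_b.$$

Let $\rho_t,u_t$ be the quantities of the step at $t$, and note that $u_t\le U_t$. The intervals defining $U_t$ are disjoint within a level. Summing over times of level $k$,

$$\sum_tU_t^2\le4w_kB,\qquad\mathbb E\sum_t\rho_t^2\le Q_k,\qquad\mathbb E\sum_t\|\xi_t\|_{\mathcal X}^2\le\delta_kQ_k+400\theta_k^2(Q_k+4w_kB).$$

The second bound is (2) for the filtration at the endpoints of the intervals $(t-w_k,t]$. The third follows from Lemma 3(c). For its quiet part we apply (1) with $\varepsilon=\delta_k$, using the zero test in loud steps and between intervals.

By Lemma 3(b) and Cauchy–Schwarz, level $k$ contributes at most $C\theta_kw_k(Q_k+w_kB)$. Our choice of $\theta_k$ makes the sum over $k$ at most $C$. Averaging over offsets proves the regret bound.

**Movement.** For every integer $a$, define a quantity that does not depend on the offset:

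$$b_k(a)=5\|z_a-z_{a-w_k}\|_{(r_k)}+16\theta_k\|\ell_a-\ell_{a-w_k}\|_*.$$

For a given offset, the strategy changes between rounds $a$ and $a+1$ only if $a$ is a grid time. Suppose that $a$ has level $k$. Then $a-w_0,a-w_1,\dots,a-w_k$ is a chain of parents until it reaches nonpositive times, where $m_t=z_0$. Lemma 3(a) gives

$$\|m_a-m_{a-w}\|_1\le b_k(a)+\sum_{i<k}b_i(a-w_i).$$

The fraction of offsets for which $a$ has level at least $k$ is at most $1/w_k$. Hence

$$\|\mu_{a+1}-\mu_a\|_1\le\sum_k\frac{b_k(a)+b_k(a-w_k)}{w_k}.$$

Applying (2) to each residue class modulo $w_k$ gives $\mathbb E\sum_a\|z_a-z_{a-w_k}\|_{(r_k)}^2\le w_kQ_k$. Also, $\sum_a\|\ell_a-\ell_{a-w_k}\|_*^2\le2w_k^2B$. Minkowski's inequality now yields

$$\sqrt{\mathbb E\,S_N}\le C\sum_k\Big(\sqrt{Q_k/w_k}+\theta_k\sqrt B\Big)\le C\sqrt{d\log(2dwB)/w}.\qquad∎$$

### 7.3 Proof of Theorem 2

A learner is a map from finite loss histories to $\mathcal M$. These maps form a compact convex set in the product of the weak\* topologies.

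Let $\omega$ consist of a finite sequence with variation at most $B$ and a comparator $f$. Let $\Phi_\omega$ be the left side of (3), with regret measured against $f$. It is a bounded, convex and lower semicontinuous function of the learner.

Take any finitely supported prior on $\omega$, and let $\mu_t$ be the strategy of Theorem 1, extended arbitrarily outside the prior's support. Replace it by $(1-\beta_t)\mu_0+\beta_t\mu_t$, where $\beta_t=\min\{1,t/w\}$. This adds at most $w$ to the regret. The new movement, including the step from $\mu_0$, is at most $2S_N+8/w$. For $C_1$ large enough, this learner has $\mathbb E\,\Phi_\omega\le2$.

For finitely many real-valued convex functions on a convex set, the minimax theorem gives

$$\inf\max_\omega\Phi_\omega=\max_{\text{prior}}\inf\mathbb E\,\Phi_\omega,$$

where the infima are over learners. The left infimum is attained by compactness. So the closed sets $\{\Phi_\omega\le2\}$ have the finite intersection property, and compactness gives a learner in all of them. ∎

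### 7.4 Proof of Theorem 3

A round adds at most $4$ to the variation, so (3) holds throughout each phase. In particular, the regret of phase $j$ is at most $2G_j$.

**Movement.** A round changes the regret by at most $1$, and $G_{j+1}\le46G_j$. The regret of phase $j$ is therefore always at least $-2G_{j+1}-1\ge-93G_j$. By (3), its movement is at most $95\sigma_j$, including the transition into the phase. Summing over phases,

$$\sum_j95\sigma_j\le Cd\sum_j\frac{j+\log(2dB)}{j^3}\le Cd\log(2dB).$$

**Regret.** The total regret is at most the sum of the phase regrets. Let $J$ be the phase containing round $T$. Let $j^*<J$ be the last earlier phase that ended by the variation rule, with $j^*=0$ if there is none.

If $J>j^*+1$, then phases $j^*+1,\dots,J-1$ have negative regret, and phase $J-1$ cancels the bound $2G_J$ for phase $J$. In all cases,

$$\mathrm{Reg}_T\le\sum_{j\le j^*+1}2G_j\le4G_{j^*+1}.$$

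A phase has variation at most $1+V_T$. If $j^*\ge1$, it follows that $4^{j^*}B\le5+V_T$. Substituting into $G_j=C_1j^{9/2}2^j\sqrt{dB}$ proves the regret bound. Lemma 4 preserves both bounds up to constants. ∎

### 7.5 Proof of Theorem 4

Fix player $i$, and let $\nu_t$ be the product of the others' strategies. Every function $L_i(\cdot,f_{-i})$ has $\|\cdot\|_*$ norm at most one. For $t\ge2$, this gives

$$v_t\le\|\nu_t-\nu_{t-1}\|_1\le\sum_{j\ne i}\|\mu_t^j-\mu_{t-1}^j\|_1.$$

The movement bound of Theorem 3 holds for every loss sequence, so

$$V_T\le1+n\sum_{j\ne i}S_T^j\le1+Cn^2d\log(2dB)\le CB.$$

The regret bound of Theorem 3 is then at most $C\sqrt{dB}$. ∎

### 7.6 Proof of Theorem 5

Take $\mathcal F=\{0,1\}^d$, with witness functions $f_i$ and $1-f_i$.

If $M>d/16$, present one of these two functions uniformly at random in round $i$, for $i=1,\dots,d$. The expected regret is $d/2$, and $V_d\le4d\le64M$.

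Otherwise, let $m$ be the integer part of $d/(16M)$, and use $d$ blocks of $4m$ rounds. In round $a$ of block $i$, present

$$\frac12+\epsilon_i\,\frac{\min\{a,4m-a\}}{2m}\Big(f_i-\frac12\Big),$$

where the $\epsilon_i$ are independent uniform signs. Then $V_T\le1+d/m\le1+32M$.

Relative to the constant loss $1/2$, the best action saves $m$ per block. The learner's first strategy in block $i$ is independent of $\epsilon_i$. She therefore saves at most $m\,\mathbb E\Lambda_i$ in expectation, where $\Lambda_i$ is her $\ell_1$ path length within the block. Cauchy–Schwarz gives $\sum_i\Lambda_i\le\sqrt{4mdM}\le d/2$. Her expected regret is at least $md/2\ge d/2$. ∎

## 8. Conclusion

Finite Littlestone dimension suffices for uncoupled learning with regret bounded uniformly in time. The underlying learner has bounded total squared movement against every adversary, and its regret adapts to the variation of the losses. We do not know whether the factor $n$ can be reduced to the $\sqrt n$ available in finite games. An explicit learner with the same guarantee also remains to be found.

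## Appendix: Proofs of Lemmas 1, 2 and 4

### A.1 Proof of Lemma 1

Put $a_i=(z_i-z_{i-1})(\tau_i)$ and $W=\mathbb E\sum_ia_i^2$. We may assume that $W>0$.

**Symmetrization.** Given the original outcome, draw independently for each $i$ a copy $(a_i',\tau_i')$ from the law of $(a_i,\tau_i)$ given $\mathcal A_{i-1}$. Let $g_i=a_i\tau_i-a_i'\tau_i'$ and $b_i=|a_i|+|a_i'|$. Let $X_i$ list the at most $2r$ witnesses of the two tests, in a fixed order. We view $g_i$ as a function of labelings of $X_i$, bounded by $b_i$.

The expectation of $a_i\tau_i(f^*)$ is that of $z_i(a_i\tau_i)$, and the expectation of $a_i'\tau_i'(f^*)$ is that of $z_{i-1}(a_i\tau_i)$. The same holds for the squares. Hence

$$W=\mathbb E\sum_ig_i(f^*),\qquad\mathbb E\sum_ib_i^2\le4W,\qquad\mathbb E\sum_ig_i(f^*)^2\le4\varepsilon W.$$

Let $\zeta_i$ be independent uniform variables on $[0,1]$. Let $\mathcal B_i$ be generated by $\mathcal A_i$ and by the copies and uniforms up to index $i$. Given $\mathcal B_{i-1}$, the pair $(a_i,\tau_i)$ and its copy are i.i.d. Exchanging them negates $g_i$ and preserves $(X_i,b_i,\zeta_i)$.

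**Covers.** For $j\ge0$, set $\lambda_j=2^jd/(\varepsilon W)$ and $p_{ij}=\min\{1,\lambda_jb_i^2\}$. Call index $i$ *sampled* if $\zeta_i\le p_{ij}$. Run SOA on the concatenation of the sampled lists $X_i$, labeled by $f^*$. Let $h_{ij}$ be the true labeling of $X_i$ if $i$ is sampled, and the labeling by the current SOA hypothesis otherwise.

Let $M_i$ indicate that the hypothesis held just before index $i$ errs somewhere on $X_i$. At most $d$ sampled indices have $M_i=1$. Since $\zeta_i$ is independent of $(M_i,b_i)$, we get $\mathbb E\sum_ip_{ij}M_i\le d$. An unsampled index has $b_i^2=p_{ij}/\lambda_j$, so

$$\mathbb E\sum_i\big(g_i(h_{ij})-g_i(f^*)\big)^2\le4d/\lambda_j=4\varepsilon W2^{-j}.\tag{5}$$

Let the *code* $c_j$ be the set of positions at which SOA errs. The concatenated list has expected length at most $8rd2^j/\varepsilon$. The code is described by $d$ nonnegative gaps, with zeros for unused entries, whose sum is at most that length. A nonnegative integer variable with mean $m$ has entropy at most $\log(e(1+m))$. By concavity,

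$$H(c_j)\le Cd\big(j+\log(2r/\varepsilon)\big).$$

Given the code, $h_{ij}$ is determined by $(X_{i'},b_{i'},\zeta_{i'})_{i'\le i}$: simulate SOA and flip its prediction at the coded positions. This also defines a labeling for every fixed code, with SOA extended arbitrarily to unrealizable inputs.

**Chaining.** Put $D_{i0}=g_i(h_{i0})$, and $D_{ij}=g_i(h_{ij})-g_i(h_{i,j-1})$ for $j\ge1$. By (5) and the bound on $\mathbb E\sum_ig_i(f^*)^2$, we have $\mathbb E\sum_iD_{ij}^2\le24\varepsilon W2^{-j}$.

Fix $j$. Let $c=(c_j,c_{j-1})$, or $c=c_0$ when $j=0$, and let $q$ be its law. For each fixed value $\gamma$ of the code, the corresponding $D_{ij}^\gamma$ is symmetric given $\mathcal B_{i-1}$. Since $\cosh y\le e^{y^2/2}$, the variable

$$Z^\gamma=\exp\sum_i\Big(\eta D_{ij}^\gamma-\tfrac12\eta^2(D_{ij}^\gamma)^2\Big)$$

has mean at most one for every $\eta>0$. Therefore $\mathbb E[q(c)Z^c]\le\sum_\gamma q(\gamma)\mathbb EZ^\gamma\le1$. Jensen's inequality gives $\mathbb E\log Z^c\le H(c)$. Optimizing over $\eta$,

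$$\mathbb E\sum_iD_{ij}\le\sqrt{48H(c)\,\varepsilon W2^{-j}}.$$

For large $j$, every index with $b_i>0$ is sampled, so $\sum_jD_{ij}=g_i(f^*)$. Summing over $j$ gives $W\le C\sqrt{\varepsilon Wd\log(2r/\varepsilon)}$, which is (1). Choosing tests that attain the seminorms gives (2). ∎

### A.2 Proof of Lemma 2

Start with $r_0\le Cd/\varepsilon^2$ witnesses whose average is uniformly within $\varepsilon/2$ of $\ell$. If $\ell=0$, start with none. Then (b) holds, and it is preserved by refinement.

While some $x$ violates (a), add it. The binary entropy of $q$ is at least $2q(1-q)$, so each addition raises the entropy of the cell distribution by at least $\varepsilon$. After $m$ additions, the bound on the number of cells gives $m\varepsilon\le d\log(r_0+m+1)$. Thus $m\le(Cd/\varepsilon)^2$. ∎

### A.3 Proof of Lemma 4

**Finite approximation.** We first show that $\Delta(\mathcal F)$ is dense in $\mathcal M$ under each $\|\cdot\|_{(r)}$, using a separation argument in the style of James (1964). Suppose that $\mu$ has distance $\varepsilon>0$ from $\Delta(\mathcal F)$. We choose distributions $y_i\in\Delta(\mathcal F)$ and finite convex combinations $g_i$ of $r$-tests, alternately.

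- Choose $y_i$ to agree with $\mu$ on $g_1,\dots,g_{i-1}$. This is possible because these functions depend on finitely many witnesses.
- By the minimax theorem on $\mathrm{conv}\{y_1,\dots,y_i\}$, choose $g_i$ with $(y_j-\mu)(g_i)\ge\varepsilon/2$ for all $j\le i$.

Then $g_i$ separates $\{y_j:j\le i\}$ from $\{y_j:j>i\}$ by $\varepsilon/2$. Draw $J$ uniformly from $[2^m]$, draw $f^*\sim y_J$, and reveal $J$ by binary search. Each of the $m$ posterior increments has seminorm at least $\varepsilon/4$. For large $m$, this contradicts (2).

**One update.** We next show that for every $r$ and $\varepsilon\in(0,1]$ there is $r'\ge r$ with the following property. If $\mu,\mu'\in\mathcal M$, $y\in\Delta(\mathcal F)$ and $\|y-\mu\|_{(r')}\le\varepsilon$, then some $y'\in\Delta(\mathcal F)$ satisfies

$$\|y'-\mu'\|_{(r)}\le7\varepsilon,\qquad\|y'-y\|_1\le\|\mu'-\mu\|_1+2\varepsilon.\tag{6}$$

By the Jordan decomposition, write $\mu=c+a$ and $\mu'=c+b$, where $a,b,c\ge0$ and both $a$ and $b$ have mass $\beta=\|\mu'-\mu\|_1/2$. Apply Lemma 2 to $(\mu,0,\varepsilon/r)$. Let $r'$ be $r$ plus the lemma's bound on the number of witnesses. Define $g=c(E)/\mu(E)\in[0,1]$ on each cell $E$, with $g=0$ on null cells.

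For an $r$-test $\tau$, replace each witness value by its majority value in the cell. By Lemma 2(a), the resulting function $\bar\tau$ satisfies $\mu(\tau\ne\bar\tau)\le\varepsilon$. The measures $g\mu$ and $c$ agree on cells, and both are dominated by $\mu$. Hence $|(g\mu-c)(\tau)|\le4\varepsilon$. Also, $|(gy-g\mu)(\tau)|\le\varepsilon$, since $g\tau$ is an $r'$-test.

Choose $\hat b\in\Delta(\mathcal F)$ within $\varepsilon$ of $b/\beta$ in $\|\cdot\|_{(r)}$, or arbitrarily if $\beta=0$. Put $\beta'=1-y(g)$, so that $|\beta'-\beta|\le\varepsilon$. Then $y'=gy+\beta'\hat b$ satisfies (6).

**All times.** Fix a finite time interval and a tolerance $\epsilon>0$. Choose the parameters of (6) backwards from the end of the interval, and initialize by finite approximation. This gives an online follower on the interval with

$$\|y_t-\mu_t\|_{\mathcal X}\le\epsilon,\qquad\|y_t-y_{t-1}\|_1\le\|\mu_t-\mu_{t-1}\|_1+\epsilon.$$

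For $j\ge0$, let $y^j$ be such a follower on the integers in $[2^{j-1},2^{j+1}]$, with $\epsilon=4^{-j}$. For $t\in[2^j,2^{j+1}]$, output

$$y_t=(2-t/2^j)\,y_t^j+(t/2^j-1)\,y_t^{j+1}.$$

The definitions agree at shared endpoints. The errors sum to at most $\sum_j2^j4^{-j}=2$. Within this interval, each step has length at most $\|\mu_t-\mu_{t-1}\|_1+3\cdot2^{-j}$. Squaring and summing proves the lemma. ∎
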